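# A Short Proof of a Corrected Error Bound for Recursive State-Action Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Biau, Petit and Porcher evaluate a policy by re-weighting $n$ trajectories stage by stage, each time minimizing an integral probability metric. Their Theorem 1 bounds the error by the sampling errors of the stages, with coefficients linear in the remaining horizon. In full generality that statement is false. We prove corrected versions from one projection inequality and one scalar recursion. We assume well-specified dynamics, feasibility of the true weights, non-anticipating weights and second-moment bounds. For kernel metrics with bounded kernels and convex candidate sets, we obtain the linear coefficients, with a Monte Carlo term $n^{-1/2}$ and a random constant whose second moment is bounded independently of the horizon. For arbitrary uniformly bounded test functions, with bounded weights and an overlap condition, we obtain a bound in expectation whose coefficients double at each stage. A model with one state and two actions shows that the factor 2 cannot be lowered.

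**Key words:** Off-policy evaluation, balancing weights, integral probability metrics, error propagation.

## 1 Introduction

### 1.1 Balancing in multi-stage causal inference

Balancing estimates the value of a policy by choosing weights under which the observed sample resembles a sample from that policy (see, e.g., Kallus, 2020). With several stages, the weights found at one stage define the target of the next, so errors propagate. Du, Biau, Petit and Porcher (hereafter DBPP) study this procedure on general state and action spaces. Their Theorem 1 asserts that, for well-specified dynamics, the direct estimator satisfies

$$
|\hat{\mathcal V}_{\rm DE}-\mathcal V|\le C\sum_{t=0}^T (T-t+1)\Big(\sigma_t+\frac1{\sqrt N}\Big). \tag{1}
$$

Here $\sigma_t$ is the sampling error of the true weights at stage $t$, $N$ is the number of simulated actions per state, and $C$ depends neither on the sample sizes nor on the horizon $T$. The version of their manuscript available to us contains no proof, and we know of no other proof of (1).

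Related recursions have been analyzed by Viviano and Bradic (2021), Chernozhukov et al. (2022) and Huang et al. (2023). The closest result is Theorem 1 of Li and Jiang (2026), which concerns essentially the same estimator. By a short telescoping argument on value functions, they bound the error by the balancing losses actually attained, plus a noise term. To reach (1) along that route, one must still bound the losses by the $\sigma_t$. The recursion below does this, but it also bounds the error directly. Value functions and telescoping can therefore be dropped.

The ingredients are classical. Composing a non-expansive transition with a projection in the same geometry is the method of Tsitsiklis and Van Roy (1997). It is used with kernel metrics by Wiltzer et al. (2024), and for occupancy ratios in relative entropy by van der Laan and Kallus (2026). Lacoste-Julien et al. (2015) propagate kernel discrepancies forward in a particle filter. Our contribution is the following.

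- We prove in a few lines a pathwise bound for any test functions and any candidate sets containing the true weights, under well-specified dynamics (Theorem 1).
- Under moment and measurability conditions, we deduce (1) for bounded kernels and convex candidate sets, with $n^{-1/2}$ in place of $N^{-1/2}$ and a random $C$ bounded in $L^2$. For other uniformly bounded test functions, with bounded weights and overlap, we deduce a version in expectation with coefficients $2^{T-t}$ (Theorem 2).
- We do not prove (1) as printed, because it is false. Proposition 1 shows that the term $n^{-1/2}$, the factor 2 and some overlap condition are each needed. The doubly robust bound of DBPP also fails as printed, and Proposition 2 gives a substitute.

### 1.2 Notation and conventions

For a signed measure $\zeta$, a Markov kernel $K$ and a function $f$, we use the usual notation $\zeta(f)$, $\zeta K$ and $Kf$. A class $\Gamma$ of test functions defines the seminorm

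$$\|\zeta\|_\Gamma=\sup_{\gamma\in\Gamma}|\zeta(\gamma)|,$$

and the integral probability metric (IPM) between $\zeta$ and $\zeta'$ is $\|\zeta-\zeta'\|_\Gamma$. Suppose that $\Gamma$ is the unit ball of a reproducing kernel Hilbert space (RKHS) with kernel $k$, and that $\zeta$ is finitely supported or $k$ is bounded. Then $\|\zeta\|_\Gamma$ is the Hilbert norm of $\int k(z,\cdot)\,\zeta(\mathrm dz)$.

Every RKHS is taken separable. We assume that the integrals below exist, that the suprema are measurable and that the minima are attained.

## 2 Dynamical causal inference

### 2.1 Setting

At stage $t\in\{0,\dots,T\}$, an action $A_t$ is drawn from the sampling policy $\pi_t(X_t,\cdot)$. With $Z_t=(X_t,A_t)$, the next state $X_{t+1}$ is drawn from $M_{t+1}(Z_t,\cdot)$, and the reward is $Y_t=r_t(X_{t+1})$. Put $r_t^\natural=M_{t+1}r_t$. We observe $n$ i.i.d. trajectories $(Z_t^i,Y_t^i)_{t\le T}$ and $m$ i.i.d. initial states $\mathring X_0^j$ from the target population.

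Let $\xi_t$ be the law of $Z_t$. Let $\mathring\xi_t$ be its law when the system starts from the target population and follows the known target policy $\mathring\pi$. Let $K_t$ be the kernel that applies $M_t$ and then draws an action from $\mathring\pi_t$. Thus $\mathring\xi_t=\mathring\xi_{t-1}K_t$, and the value to be estimated is

$$\mathcal V=\sum_{t=0}^T\mathring\xi_t(r_t^\natural).$$

Fix classes $\Gamma_0,\dots,\Gamma_T$ of test functions, and write $\|\cdot\|_t=\|\cdot\|_{\Gamma_t}$.

**Definition 1** (DBPP). The dynamics are *well-specified* if $r_t^\natural\in\Gamma_t$ for all $t$, and $K_t\gamma\in\Gamma_{t-1}$ for all $t\ge1$ and $\gamma\in\Gamma_t$. □

### 2.2 Change of policy

For each state $X_t^i$ with $t\ge 1$, and each $\mathring X_0^j$, we independently simulate $N$ actions from the target policy. Call the resulting state-action pairs $\mathring Z_t^{i\ell}$ and $\mathring Z_0^{j\ell}$. For $w\in\mathbb R^n$, let $\mu_t(w)=\frac1n\sum_i w^i\delta_{Z_t^i}$. The weights are defined recursively by

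$$
w_t\in\operatorname*{arg\,min}_{w\in\mathbb S_t}\|\mu_t(w)-\nu_t\|_t, \tag{2}
$$

where

$$
\nu_0=\frac1{mN}\sum_{j,\ell}\delta_{\mathring Z_0^{j\ell}},\qquad
\nu_t=\frac1{nN}\sum_{i,\ell}w_{t-1}^i\,\delta_{\mathring Z_t^{i\ell}}\quad(t\ge1).
$$

The candidate set $\mathbb S_t\subset\mathbb R^n$ is arbitrary. For instance, it may consist of the vectors $(\eta(Z_t^i))_i$ with $\eta$ in a function class $H_t$. We write $\mu_t=\mu_t(w_t)$.

**(A1)** *For each $t$, the density $\mathring\eta_t=\mathrm d\mathring\xi_t/\mathrm d\xi_t$ exists, and the vector $\mathring w_t=(\mathring\eta_t(Z_t^i))_i$ belongs to $\mathbb S_t$.*

The second requirement is not written in Theorem 1 of DBPP. Something of the kind is needed, as the choice $\mathbb S_t=\{0\}$ shows.

With $\mu_t^\circ=\mu_t(\mathring w_t)$, the sampling errors in (1) are

$$
\sigma_0=\|\mu_0^\circ-\mathring\xi_0\|_0+\|\nu_0-\mathring\xi_0\|_0,\qquad
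\sigma_t=\|\mu_t^\circ-\mathring\xi_t\|_t\quad(t\ge1).
$$

We also need the Monte Carlo error of one transition,

$$
\rho_0=0,\qquad \rho_t=\|\nu_t-\mu_{t-1}K_t\|_t\quad(t\ge1).
$$

### 2.3 Policy evaluation estimators

The direct estimator and its reward noise are

$$
\hat{\mathcal V}_{\rm DE}=\frac1n\sum_{t,i}w_t^iY_t^i,\qquad
\varepsilon=\frac1n\sum_{t,i}w_t^i\big(Y_t^i-r_t^\natural(Z_t^i)\big).
$$

As in the treatment of this estimator by DBPP, the weights are not smoothed.

Let $\mathscr F_t$ be generated by the target sample and by the observed and simulated state-action pairs up to stage $t$. The next assumption is used only to bound noise terms.

**(A2)** *Given the initial states $X_0^i$, the target sample is independent of the trajectories. Each $w_t$ is $\mathscr F_t$-measurable. For some constants $B,v$ and all $t$,*

$$\mathbb E\Big[\frac1n\sum_i(w_t^i)^2\Big]\le B^2,\qquad \operatorname{Var}(Y_t\mid Z_t)\le v^2 .$$

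This covers both an independent target sample and the choice $\mathring X_0^i=X_0^i$.

## 3 Balancing

### 3.1 Static balancing

One balancing step is a projection. The following lemma says how much it can enlarge an error already present in its target $\nu$.

**Lemma 1.** *Let $\nu$ and the elements of a set $\mathcal C$ be finitely supported signed measures. Let $\mu$ minimize $\|\cdot-\nu\|_\Gamma$ over $\mathcal C$, and let $\mu^\circ\in\mathcal C$. Then, for every measure $\xi$,*

$$\|\mu-\xi\|_\Gamma\le\kappa\|\nu-\xi\|_\Gamma+(1+\kappa)\|\mu^\circ-\xi\|_\Gamma$$

*with $\kappa=2$. If $\Gamma$ is the unit ball of an RKHS and $\mathcal C$ is convex, this holds with $\kappa=1$.*

### 3.2 Dynamical balancing

We speak of the *kernel case* when every $\Gamma_t$ is the unit ball of an RKHS, with kernel $k_t$, and every $\mathbb S_t$ is convex. Set $\kappa=1$ in the kernel case and $\kappa=2$ otherwise.

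**Theorem 1.** *Assume (A1) and well-specified dynamics. For every choice of minimizers in (2),*

$$
|\hat{\mathcal V}_{\rm DE}-\mathcal V-\varepsilon|\le\sum_{t=0}^T\big(1+\kappa+\dots+\kappa^{T-t}\big)\big((1+\kappa)\sigma_t+\kappa\rho_t\big). \tag{3}
$$

In the kernel case, the right-hand side is $\sum_t(T-t+1)(2\sigma_t+\rho_t)$. It remains to bound the Monte Carlo terms $\varepsilon$ and $\rho_t$. For general test functions we use an overlap condition.

**(A3)** *There are constants $L,b>0$ such that, for $t\ge1$, the ratio $e_t(x,a)=\frac{\mathrm d\mathring\pi_t(x,\cdot)}{\mathrm d\pi_t(x,\cdot)}(a)$ exists, $e_t\le L$, and $\mathring\eta_t\ge b$ on $\{e_t>0\}$.*

**Theorem 2.** *Assume (A1), (A2) and well-specified dynamics.*

*(i) In the kernel case, suppose that $k_t(z,z)\le R^2$ for all $t,z$. There is a random variable $C$ with $(\mathbb EC^2)^{1/2}\le2+B(R+v)$ such that*

$$
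|\hat{\mathcal V}_{\rm DE}-\mathcal V|\le C\sum_{t=0}^T(T-t+1)\Big(\sigma_t+\frac1{\sqrt n}\Big).
$$

*(ii) For arbitrary $\Gamma_t$ and $\mathbb S_t$, suppose that (A3) holds, that all test functions are bounded by $R$ in absolute value, and that $|w_t^i|\le B$. There is a constant $C$, depending only on $B,R,v,L,b$, such that*

$$
\mathbb E|\hat{\mathcal V}_{\rm DE}-\mathcal V|\le C\sum_{t=0}^T2^{T-t}\Big(\mathbb E\sigma_t+\frac1{\sqrt n}\Big).
$$

**Remark 3.1.** Both parts hold for all $m,N\ge1$. When $N\le n$, part (i) gives (1) with a random constant, and part (ii) gives (1) in expectation with a constant depending on $T$. If $\mathbb S_t$ is an empirical $L^2$ ball, the condition $\mathring w_t\in\mathbb S_t$ may hold only on an event. Theorem 1 and Theorem 2(i) then hold on that event. □

### 3.3 Limits of the bound

Each of the following models is well-specified, satisfies (A1) and (A2), and has bounded true weights. In particular, each satisfies the hypotheses of Theorem 1 of DBPP.

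**Proposition 1.**

*(a) There is a model in the kernel case, with $T=0$ and $\sigma_0=0$, in which $\hat{\mathcal V}_{\rm DE}-\mathcal V$ is the mean of $n$ independent random signs, whatever $N$.*

*(b) For each $\lambda\in(1,2)$, there are a time-homogeneous model with one state and two actions, and a constant $c>0$, with the following properties. The candidate class is an $L^2$ ball, the hypotheses of Theorem 2(ii) hold, and $\mathbb E\sigma_t\le n^{-1/2}$. For all large $n$, all $T\le\sqrt n$ and all $m,N$,*

$$\mathbb P\Big(\hat{\mathcal V}_{\rm DE}-\mathcal V\ge\min\big\{c,\ (\lambda-1)\lambda^Tn^{-1/2}\big\}\Big)\ge\frac1{16}.$$

*(c) There is a model with $T=1$ and $\mathbb E\sigma_t\le n^{-1/2}$ that satisfies the hypotheses of Theorem 2(ii), except the lower bound in (A3). For some choice of minimizers, $|\hat{\mathcal V}_{\rm DE}-\mathcal V|=1$ with probability tending to one.*

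Part (a) shows that $N^{-1/2}$ cannot stand in for $n^{-1/2}$, and that an almost sure bound requires a random $C$.

In part (b), take $N=n$ and $T=\lceil\log_\lambda n\rceil$. The error is then at least $c$ with probability at least $1/16$, while the sum in (1) has expectation $O(n^{-1/2}\log^2n)$. Hence (1) fails for general IPMs, both in probability and in expectation. Letting $n\to\infty$ at fixed $T$, and then $T\to\infty$, shows that no smaller base can replace 2 in Theorem 2(ii).

Part (c) shows that $\rho_t$ cannot be dropped from (3), even at a fixed horizon.

### 3.4 Doubly robust estimator

Given functions $\hat Q_t$, possibly fitted on the same data, let

$$\hat{\mathcal V}_{\rm DRE}=\hat{\mathcal V}_{\rm DE}+\sum_{t=0}^T(\nu_t-\mu_t)(\hat Q_t).$$

DBPP take for $\hat Q_t$ an estimate of $r_t^\natural$, and the bound in their Theorem 2 vanishes when this estimate is exact. Model (a) satisfies the hypotheses of that theorem and refutes it: there $r_0^\natural=0$, so the exact estimate gives $\hat{\mathcal V}_{\rm DRE}=\hat{\mathcal V}_{\rm DE}$.

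A product bound does hold with a noise term added, if $\hat Q_t$ estimates the value function, as in Jiang and Li (2016) and Kallus and Uehara (2020). This function is defined by $Q_t=r_t^\natural+K_{t+1}Q_{t+1}$ and $Q_{T+1}=0$.

**Proposition 2.** *Assume (A1) and well-specified dynamics. Let $\tau\ge0$, possibly random, satisfy $Q_t-\hat Q_t\in\tau\Gamma_t$ for all $t$, and let $D$ be the right-hand side of (3). Then*

$$|\hat{\mathcal V}_{\rm DRE}-\mathcal V-\varepsilon'|\le\tau D,$$

*where $\varepsilon'$ is the error of the estimator with $\hat Q=Q$. If (A2) holds and $|r_t|\le v$ for all $t$, then*

$$\mathbb E[\varepsilon'^2]\le(T+1)^2v^2\Big(\frac1m+\frac{(T+1)B^2}n\Big).$$

The regression error is measured here by the test class, not in $L^2$ as in DBPP.

## 4 Proofs

### 4.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* We drop the subscript $\Gamma$. It is enough to show that $\|\mu-\mu^\circ\|\le\kappa\|\nu-\mu^\circ\|$, since two triangle inequalities then give the claim. By minimality,

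$$\|\mu-\mu^\circ\|\le\|\mu-\nu\|+\|\nu-\mu^\circ\|\le2\|\nu-\mu^\circ\|.$$

In the convex Hilbert case, $u\mapsto\|\mu+u(\mu^\circ-\mu)-\nu\|^2$ is minimal on $[0,1]$ at $u=0$, so $\langle\mu^\circ-\mu,\mu-\nu\rangle\ge0$. Therefore

$$\|\mu^\circ-\nu\|^2=\|\mu^\circ-\mu\|^2+2\langle\mu^\circ-\mu,\mu-\nu\rangle+\|\mu-\nu\|^2\ge\|\mu^\circ-\mu\|^2.\qquad\square$$

*Proof of Theorem 1.* Let $\Delta_t=\|\mu_t-\mathring\xi_t\|_t$ and $\Delta_{-1}=0$. For $t\ge1$, the inclusion $K_t\Gamma_t\subset\Gamma_{t-1}$ gives

$$
\|\nu_t-\mathring\xi_t\|_t\le\rho_t+\|(\mu_{t-1}-\mathring\xi_{t-1})K_t\|_t\le\rho_t+\Delta_{t-1}. \tag{4}
$$

By (A1), Lemma 1 applies with $\mu^\circ=\mu_t^\circ$ and $\xi=\mathring\xi_t$. It yields

$$
\Delta_t\le\kappa\Delta_{t-1}+(1+\kappa)\sigma_t+\kappa\rho_t .
$$

This also holds at $t=0$, by the definition of $\sigma_0$. Hence

$$
\Delta_t\le D_t:=\sum_{s\le t}\kappa^{t-s}\big((1+\kappa)\sigma_s+\kappa\rho_s\big).
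$$

Since $r_t^\natural\in\Gamma_t$,

$$
|\hat{\mathcal V}_{\rm DE}-\mathcal V-\varepsilon|=\Big|\sum_t(\mu_t-\mathring\xi_t)(r_t^\natural)\Big|\le\sum_tD_t ,
$$

and the last sum is the right-hand side of (3). □

### 4.2 Proof of Theorem 2

Under (A2), conditionally on $\mathscr F_t$, the weights $w_t^i$ are fixed and the transitions to stage $t+1$ are independent across $i$. The summands of $\varepsilon$ are therefore centered and orthogonal, and

$$
\mathbb E\varepsilon^2\le(T+1)B^2v^2/n. \tag{5}
$$

Moreover, for $t\ge1$,

$$
\nu_t-\mu_{t-1}K_t=\frac1n\sum_iw_{t-1}^i\Big(\frac1N\sum_\ell\delta_{\mathring Z_t^{i\ell}}-K_t(Z_{t-1}^i,\cdot)\Big), \tag{6}
$$

where the brackets are independent and centered given $\mathscr F_{t-1}$.

*(i)* In the RKHS, each bracket is a vector of norm at most $R$ minus its conditional mean. Thus $\mathbb E\rho_t^2\le B^2R^2/n$. Put $a_t=T-t+1$ and

$$C=2+\sqrt n\;\frac{|\varepsilon|+\sum_ta_t\rho_t}{\sum_ta_t}.$$

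The inequality follows from (3). The bound on $C$ follows from (5), Minkowski's inequality and $\sum_ta_t\ge\sqrt{T+1}$.

*(ii)* By (3) and (5), it suffices to show that, for $t\ge1$,

$$
\mathbb E\rho_t\le\frac{2BL}{b}\Big(2\,\mathbb E\sigma_t+\frac R{\sqrt n}\Big). \tag{7}
$$

Let $\omega_i$ be independent random signs. We use the symmetrization inequalities (van der Vaart and Wellner, 1996, Lemma 2.3.6): for independent integrable processes $f_i(\gamma)$, with $\bar f_i=f_i-\mathbb Ef_i$,

$$
\tfrac12\,\mathbb E\sup_\gamma\Big|\sum_i\omega_i\bar f_i\Big|\le\mathbb E\sup_\gamma\Big|\sum_i\bar f_i\Big|\le2\,\mathbb E\sup_\gamma\Big|\sum_i\omega_if_i\Big|.
$$

Define

$$\mathcal R(a,z)=\mathbb E_\omega\sup_{\gamma\in\Gamma_t}\Big|\frac1n\sum_i\omega_ia^i\gamma(z^i)\Big|.$$

This function is convex in $a$ and even in each $a^i$, hence nondecreasing in each $|a^i|$.

The points $\mathring Z^i=\mathring Z_t^{i1}$ are i.i.d. with law $P=e_t\xi_t$. Apply the triangle inequality over $\ell$ in (6), and symmetrize conditionally on $\mathscr F_{t-1}$. This gives

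$$\mathbb E\rho_t\le2\,\mathbb E\mathcal R(w_{t-1},\mathring Z)\le2B\,\mathbb E\mathcal R(\mathbf 1,\mathring Z).$$

Next we sample $P$ by rejection. Independently for each $i$, let $J^i=1$ with probability $e_t(Z_t^i)/L$, and $J^i=0$ otherwise. Let $\tilde Z^i=Z_t^i$ if $J^i=1$, and let $\tilde Z^i$ be a fresh draw from $P$ otherwise. Then $\tilde Z$ is an i.i.d. sample from $P$, independent of $J$. Also $\mathbb EJ^i=1/L$, and $J^i\le\mathring w_t^i/b$ by (A3). Jensen's inequality and monotonicity give

$$
\frac1L\,\mathbb E\mathcal R(\mathbf 1,\mathring Z)\le\mathbb E\mathcal R(J,\tilde Z)=\mathbb E\mathcal R(J,Z_t)\le\frac1b\,\mathbb E\mathcal R(\mathring w_t,Z_t).
$$

Finally, $\mathring w_t^i\gamma(Z_t^i)$ has mean $\mathring\xi_t(\gamma)\in[-R,R]$. Centering and using the left symmetrization inequality, we get $\mathbb E\mathcal R(\mathring w_t,Z_t)\le2\,\mathbb E\sigma_t+R/\sqrt n$. This proves (7). □

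### 4.3 Proof of Proposition 1

*(a)* Take a single initial state and a single action. Let $X_1$ be a random sign, $r_0(x)=x$, $\Gamma_0=[-1,1]$ and $H_0=\{1\}$. All the claims are immediate.

*(b)* Put $\theta=2/\lambda-1\in(0,1)$. There is one state, the actions are $0$ and $1$, the sampling policy is uniform, and the target policy always plays $1$. All rewards equal $1$, so $\mathcal V=T+1$.

Write a function as the pair of its values at $0$ and $1$. Then $\mathring\eta_t=(0,2)$. Let

$$H_t=\{\eta:\eta(0)^2+\eta(1)^2\le4\},$$

which is a ball of $L^2(\xi_t)$ containing $\mathring\eta_t$. Let $\Gamma_t$ be the absolutely convex hull of $(1,1)$ and $(\theta,1)$. As $K_t\gamma=\gamma(1)\,(1,1)$, the dynamics are well-specified. The hypotheses of Theorem 2(ii) hold with $B=L=b=2$ and $R=1$.

Let $p_t$ be the frequency of action $1$ at stage $t$, and let $\zeta_t=1-2p_t$. Then $\sigma_t=|\zeta_t|$, so $\mathbb E\sigma_t\le n^{-1/2}$. Write $1+x_t$ for the total mass of $\mu_t$, with $x_{-1}=0$. We have

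$$\nu_t=(1+x_{t-1})\delta_1,\qquad\hat{\mathcal V}_{\rm DE}-\mathcal V=\sum_{t=0}^Tx_t.$$

*One step.* Suppose that $x_{t-1}\ge0$ and $0<p_t<1$. Write $h=1+x_{t-1}$ and $p=p_t$. The candidate measures are $s\delta_0+u\delta_1$, with $(s,u)$ in the ellipse

$$s^2/(1-p)^2+u^2/p^2\le4.$$

With $d=h-u$, the objective in (2) is $\max\{|s-d|,|\theta s-d|\}$.

If $h\le2p$, the only zero of the objective, $(0,h)$, is feasible. Thus $x_t=x_{t-1}$.

If $h>2p$, then $d\ge h-2p>0$ on the ellipse. The objective equals $d-s$ for $s\le0$, equals $d-\theta s$ for $0\le s\le\lambda d$, and equals $s-d$ for $s\ge\lambda d$. Shrinking $|s|$ preserves feasibility, so a minimizer has $0\le s\le\lambda d$. There are two cases.

- If $s=\lambda d$, then $x_t-x_{t-1}=s-d\ge(\lambda-1)(h-2p)$.
- If $s<\lambda d$, the minimizer is a local maximizer of $\theta s+u$ on the convex half-ellipse $\{s\ge0\}$, hence a global one. Therefore $1+x_t\ge\theta s+u=2\sqrt{\theta^2(1-p)^2+p^2}$.

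*Iteration.* Let $c=(\sqrt{1+\theta^2}-1)/2$. Let $G$ be the event that, for all $t\le T$,

$$0<p_t<1\qquad\text{and}\qquad2\sqrt{\theta^2(1-p_t)^2+p_t^2}\ge1+c.$$

These conditions hold for $p_t$ in a neighborhood of $1/2$, so $\mathbb P(G^c)=O((T+1)/n)$ by Chebyshev's inequality. Since $h-2p=x_{t-1}+\zeta_t$, the one-step analysis shows by induction that, on $G$,

$$
x_t\ge\min\big\{c,\ x_{t-1}+(\lambda-1)(x_{t-1}+\zeta_t)_+\big\}\ge0.
$$

The map $x\mapsto x+(\lambda-1)(x+\zeta_t)_+$ is nondecreasing, and it dominates both $x$ and $\lambda x+(\lambda-1)\zeta_t$. A second induction gives $x_t\ge\min\{c,y_t\}$, where

$$y_t=(\lambda-1)\sum_{j\le t}\lambda^{t-j}\zeta_j.$$

The $\zeta_j$ are independent and symmetric, so

$$
\mathbb P\big(y_T\ge(\lambda-1)\lambda^Tn^{-1/2}\big)\ge\tfrac12\,\mathbb P(\zeta_0\ge n^{-1/2}).
$$

By the central limit theorem, the right-hand side converges to a limit larger than $0.079>1/16$. Since $\hat{\mathcal V}_{\rm DE}-\mathcal V\ge x_T$ on $G$, the claim follows.

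*(c)* The state belongs to $\{0,1\}$ and never changes. It is uniform in the sampled population and equal to $1$ in the target population. Both policies draw actions uniformly from $[0,1]$. Let $g$ be the indicator of state $1$, so that $\mathring\eta_t=2g$. Take $r_0=0$, $r_1=g$, $H_t=\{0\le\eta\le4\}$ and

$$
\Gamma_0=\{0,g\},\qquad
\Gamma_1=\{g\}\cup\Big\{f:\ |f|\le1,\ f(1,\cdot)=0,\ \int_0^1f(0,a)\,\mathrm da=0\Big\}.
$$

The dynamics are well-specified, $e_1=1$ and $\mathcal V=1$. If $p$ is the frequency of state $1$, then $\sigma_0=\sigma_1=|2p-1|$.

Suppose that $1/4\le p\le3/4$, which has probability tending to one. At stage $0$, the weights $1/p$ on state $1$ and $4$ on state $0$ attain the objective value zero. Then $\nu_1$ has mass $1$ on state $1$ and mass $4(1-p)\ge1$ on state $0$.

The indicator of the finitely many simulated pairs in state $0$ belongs to $\Gamma_1$, and it vanishes almost surely at every observed pair. Every candidate at stage $1$ therefore has objective at least $4(1-p)$. The vector $w_1=0$ attains this value and gives $\hat{\mathcal V}_{\rm DE}=0$. □

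### 4.4 Proof of Proposition 2

By definition of $\varepsilon'$,

$$\hat{\mathcal V}_{\rm DRE}-\mathcal V-\varepsilon'=\sum_t(\mu_t-\nu_t)(Q_t-\hat Q_t).$$

By minimality and (4), or the definition of $\sigma_0$ when $t=0$,

$$\|\mu_t-\nu_t\|_t\le\|\mu_t^\circ-\nu_t\|_t\le\sigma_t+\rho_t+\Delta_{t-1}\le D_t .$$

This proves the first claim.

For the second, we use $\mathcal V=\mathring\xi_0(Q_0)$ and regroup terms, as in the telescoping argument of Li and Jiang (2026):

$$
\varepsilon'=(\nu_0-\mathring\xi_0)(Q_0)+\frac1n\sum_{t,i}w_t^i\Big(Y_t^i+\frac1N\sum_\ell Q_{t+1}(\mathring Z_{t+1}^{i\ell})-Q_t(Z_t^i)\Big).
$$

The inner sum is zero for $t=T$. The first term is $\mathscr F_0$-measurable and has second moment at most $(T+1)^2v^2/m$. Given $\mathscr F_t$, the brackets at stage $t$ are independent and centered, with variance at most $(T+1)^2v^2$. All terms are thus orthogonal, and summing their second moments completes the proof. □

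## References

Chernozhukov, V., Newey, W., Singh, R., and Syrgkanis, V. (2022). Automatic debiased machine learning for dynamic treatment effects and general nested functionals. arXiv:2203.13887.

Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

Huang, A., Chen, J., and Jiang, N. (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *Proceedings of Machine Learning Research*, 48:652–661.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *Journal of Machine Learning Research*, 21(62):1–54.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21(167):1–63.

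Lacoste-Julien, S., Lindsten, F., and Bach, F. (2015). Sequential kernel herding: Frank-Wolfe optimization for particle filtering. arXiv:1501.02056.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Tsitsiklis, J. N. and Van Roy, B. (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time with potential local projections. arXiv:2103.01280.

Wiltzer, H., Farebrother, J., Gretton, A., and Rowland, M. (2024). Foundations of multivariate distributional reinforcement learning. arXiv:2409.00328.
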